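# On a Simpler Lower Bound for Differentially Private Inductive Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the lower bound of Zeng, Lantz, Naughton and Page on the privacy parameter of a useful inductive logic programming algorithm. We show that their theorem, with a stronger conclusion, follows from one line of inequalities comparing the one-row databases with the empty database. No hard instance has to be built, and privacy is used only between immediate neighbors. If utility is assumed at just one database size, a few more lines prove their bound with a factor of two to spare. We also show that this second bound is optimal up to a logarithmic factor.

## 1 Introduction

Rules learned from personal records may reveal the records themselves. Zeng, Lantz, Naughton and Page [1] studied this risk for inductive logic programming (ILP). Their main result [1, Theorem 3] states that an $\epsilon$-differentially private algorithm over $n$ atoms which, with probability at least $1-\eta$, describes a $\delta$ fraction of its input $D$ correctly must have

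$$\epsilon \;\ge\; \frac{\ln(2^n(1-\eta))}{2((1-\delta)\|D\|+1)}, \tag{1}$$

where $\|D\|$ is the number of rows. Their proof builds a database, selects a hypothesis that is unlikely on it, edits the database until that hypothesis is forced, and counts the edits.

In this paper we observe that none of these steps is needed. On a database with one row, a useful algorithm must output that row. By privacy, it must then output each of the $2^n$ possible rows with probability at least $e^{-\epsilon}(1-\eta)$ on the empty database. These probabilities add up to at most one, and (1) follows.

This argument uses the fact that [1] demands utility on every database. The proof in [1], however, invokes utility at only one size, and one may wish to read the theorem with that weaker assumption. We therefore prove this version too. It keeps the padding idea of [1], but still needs no selection or editing step. The counting principle in both proofs is standard. The simplification lies in the databases to which we apply it.

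Sections 2 and 3 fix the model. Section 4 contains the two proofs, neither of which relies on an outside result. Section 5, which is not needed for them, shows that the second bound is nearly tight. Section 6 discusses earlier work, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Inductive Logic Programming

We use the propositional instance of non-monotonic ILP [2] in which (1) is proved in [1]. Let $I=\{a_1,\dots,a_n\}$ be the set of atoms, with $n\ge1$. Rows and hypotheses are conjunctions of atoms, which we identify with subsets of $I$. Thus $x$ entails $h$ iff $h\subseteq x$. A database is a finite multiset of rows. We write $[\,]$ for the empty database and $[h]$ for the database whose only row is $h$.

**Definition 1.** *(Correct hypothesis): A hypothesis $h$ is correct for a nonempty database $D$ iff it has the following properties.*

1. *Validity: every row of $D$ entails $h$.*
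2. *Completeness: $h$ entails every valid hypothesis.*
3. *Minimality: no proper subset of $h$ has both properties above.*

Let $\bigcap D$ be the intersection of the rows. Validity says $h\subseteq\bigcap D$ and completeness says $h\supseteq\bigcap D$, so the unique correct hypothesis is $\bigcap D$.

### 2.2 Differential Privacy

Differential privacy [3] limits how much one row can change the distribution of the output. Two databases are *neighbors* if one is obtained from the other by adding a row. Other conventions are treated in Section 4.4.

## 3 Problem Formulation

An ILP algorithm is a randomized map $f$ from databases to hypotheses.

**Definition 2.** *(Private ILP [1]): For $\epsilon\ge0$, the algorithm $f$ is $\epsilon$-differentially private iff, for all neighbors $D_1,D_2$ and all hypotheses $h$,*

$$\Pr(f(D_1)=h)\le e^{\epsilon}\Pr(f(D_2)=h).$$

The problem is to bound $\epsilon$ from below when $f$ is also useful.

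## 4 Trade-off between Privacy and Utility

### 4.1 The Utility Model

Fix $\delta,\eta\in(0,1)$. In the model above, Definitions 5 and 6 of [1] read as follows.

**Definition 3.** *($\delta$-usefulness): A hypothesis $h$ is $\delta$-useful for a nonempty database $D$ iff $h=\bigcap D'$ for some $D'\subseteq D$ with $\|D'\|\ge\delta\|D\|$.*

**Definition 4.** *($(\delta,\eta)$-approximation): The algorithm $f$ is $(\delta,\eta)$-approximate iff, for every nonempty database $D$,*

$$\Pr(f(D)\text{ is }\delta\text{-useful for }D)\ge1-\eta.$$

Theorem 3 of [1] calls such an algorithm $(\delta,\eta)$-useful. If the inequality is required only when $\|D\|=m$, we say that $f$ is $(\delta,\eta)$-approximate *at size $m$*.

### 4.2 A Lower Bound on the Privacy Parameter

We first prove the theorem under the assumptions stated in [1].

**Theorem 1.** *If $f$ is $\epsilon$-differentially private and $(\delta,\eta)$-approximate, then $\epsilon\ge\ln(2^n(1-\eta))$. In particular, (1) holds for every $D$.*

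*Proof.* The only $\delta$-useful hypothesis for $[h]$ is $h$, and $[h]$ is a neighbor of $[\,]$. Hence

$$2^n(1-\eta)\;\le\;\sum_{h\subseteq I}\Pr(f([h])=h)\;\le\;e^{\epsilon}\sum_{h\subseteq I}\Pr(f([\,])=h)\;\le\;e^{\epsilon}.$$

Taking logarithms gives the first claim. It implies (1) because $\epsilon\ge0$ and the denominator of (1) exceeds one. ∎

The size of the database has disappeared from the bound. Under Definition 4, then, more data cannot lower $\epsilon$. It can do so only if the algorithm is allowed to fail on small inputs.

### 4.3 A Lower Bound at a Single Size

We now let the algorithm fail at every size but one.

**Theorem 2.** *Let $m\ge1$ and $r=\lfloor(1-\delta)m\rfloor+1$. If $f$ is $\epsilon$-differentially private and $(\delta,\eta)$-approximate at size $m$, then*

$$\epsilon\ge\frac{\ln(2^n(1-\eta))}{r}.$$

*In particular, (1) holds for $\|D\|=m$, even without the factor $2$.*

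*Proof.* Note that $0\le m-r<\delta m$. Let $B$ consist of $m-r$ copies of the row $I$, and let $D_h$ be $B$ together with $r$ copies of $h$. Any $\delta m$ or more rows of $D_h$ include a copy of $h$, and all of them contain $h$, so their intersection is $h$. Thus $h$ is the only $\delta$-useful hypothesis for $D_h$. Removing the $r$ added rows one at a time gives

$$1-\eta\;\le\;\Pr(f(D_h)=h)\;\le\;e^{r\epsilon}\Pr(f(B)=h).$$

Summing over $h\subseteq I$ yields $2^n(1-\eta)\le e^{r\epsilon}$. The last claim follows from $r\epsilon\le((1-\delta)m+1)\epsilon$. ∎

### 4.4 Other Conventions

The proofs also cover the other natural readings of the model. For Theorem 1, take $m=r=1$ below.

*Neighbors.* The database of $m$ copies of $I$ can take the place of $B$ in the comparison. It is at most $r$ row replacements away from $D_h$, so both theorems hold unchanged if neighbors differ by a replacement. It is also reached from $D_h$ by $r$ insertions followed by $r$ deletions. This gives $2^n(1-\eta)\le e^{2r\epsilon}$, and hence (1), even if the empty database is not a legal input.

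*Empty conjunctions.* The proof in [1] adjoins an atom $a_{n+1}$ to every row, so that no conjunction is empty. To follow that convention, adjoin it to every row and hypothesis above. Nothing else changes.

*Pooled facts.* If the rows of $D'$ are read as a single set of facts, its minimal Herbrand model is $\bigcup D'$. Both proofs then hold with unions for intersections, and with the row $\emptyset$ in place of the row $I$.

## 5 A Differentially Private ILP Algorithm

Little is lost in the proof of Theorem 2. To show this we use the exponential mechanism of McSherry and Talwar [4], with a base measure that favors long conjunctions. Let $\lambda=2n/\eta$, and let $\ell(h)$ be the number of input rows that do not contain $h$. The algorithm outputs $h$ with probability $w(h)/Z$, where

$$w(h)=\lambda^{|h|}e^{-\epsilon\ell(h)},\qquad Z=\sum_{h\subseteq I}w(h).$$

**Theorem 3.** *This algorithm is $\epsilon$-differentially private. With $r$ as in Theorem 2, it is $(\delta,\eta)$-approximate at size $m$ whenever*

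$$\epsilon\ge\frac{n\ln(1+2n/\eta)+\ln(2/\eta)}{r}.$$

*Proof.* Adding a row multiplies each weight, and therefore $Z$, by a factor in $[e^{-\epsilon},1]$. Each probability thus changes by a factor in $[e^{-\epsilon},e^{\epsilon}]$, which proves privacy.

Suppose that $\ell(h)<r$, and that $\ell(h\cup\{a\})>\ell(h)$ for all $a\notin h$. Then at least $\delta m$ rows contain $h$, and their intersection is $h$, so $h$ is $\delta$-useful. We bound the probability that either condition fails.

Since $Z\ge w(\emptyset)=1$ and $\sum_h\lambda^{|h|}=(1+\lambda)^n$, the output has $\ell(h)\ge r$ with probability at most $(1+\lambda)^ne^{-\epsilon r}\le\eta/2$.

Now fix an atom $a$. If $a\notin h$ and $\ell(h\cup\{a\})=\ell(h)$, then $w(h)=w(h\cup\{a\})/\lambda$. The map $h\mapsto h\cup\{a\}$ is injective on these sets, so their total probability is at most $1/\lambda$. A union bound over the atoms gives $n/\lambda=\eta/2$. ∎

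For fixed $\eta$ and large $n$, Theorems 2 and 3 agree up to a factor $O(\log n)$. Theorem 3 also shows that the two utility assumptions really differ: at a single large size, $\epsilon$ can be arbitrarily small.

## 6 Related Work

The closest work is [1], which contains the only earlier proof of (1) that we know. Its authors trace their technique to private itemset mining [5]. Their proof uses an auxiliary atom, a padded base database, a pigeonhole choice of hypothesis, a second database obtained by two kinds of replacement, and privacy iterated along the edit distance. The proof of Theorem 1 uses none of these. The proof of Theorem 2 is a shortening of their argument rather than a new method. It keeps the iteration and their idea of padding with just under $\delta m$ full rows, and it drops the rest. It also does not need $\delta m$ to be an integer.

Adding up the probabilities of disjoint outputs on one reference database is the packing argument, due to Feldman et al. [6], Beimel et al. [7], and Hardt and Talwar [8]. General statements appear in [9, Theorem 2.1] and [10, Theorem 5.13]. These rest on iterated privacy and leave the choice of databases to the user. The empty input already serves as the reference in [8] and [11]. The inequality behind Theorem 1 is the familiar fact that privacy prevents the reconstruction of a random row; see Balle et al. [12] for a general treatment. Padding with full rows to just below a threshold also appears in a recent lower bound of Takahashi and Hiraoka [13]. We claim none of these ideas. Our observation is that the utility requirement of [1] already forces such a reconstruction, so that the one-step inequality proves the whole theorem.

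## 7 Conclusion

We have derived the privacy–utility lower bound for ILP from a single comparison between neighboring databases. When utility is required at only one size, padding that comparison recovers the bound and improves it by a factor of two. Natural next steps are to close the logarithmic gap between Theorems 2 and 3, and to match Theorem 3 with an efficient algorithm.
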